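# LEARNING IN A LARGE INPUT SPACE: PRIVACY FORCES A TRANSLATION-INVARIANT KERNEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Random Fourier features are the standard tool for private learning with translation-invariant kernels, and their cost need not grow with the input dimension. They require a positive-definite notion of similarity, which excludes the radial basis functions of many norms. We show that privacy itself imposes this requirement. From any $(\beta,\delta)$-differentially private mechanism that learns the translates of a classifier from $n$ examples, with $\delta\le 1/(2000n)$, we extract a positive-definite translation-invariant kernel that separates the two classes and whose smoothness depends only on $n$ and $\beta$. The mechanism may be improper and computationally unbounded. As a consequence we characterize the norms in which a well-separated cluster can be learned, or near neighbors counted, privately and at dimension-free cost. They are the norms that embed linearly in $L_{1/2}$ with bounded distortion, and for all of them the private Support Vector Machine (SVM) of Rubinstein, Bartlett, Huang and Taft already succeeds with $\delta=0$. No private mechanism reduces the separation needed by this SVM by more than a factor $O(n^2)$, and the exponent is optimal. Dimension-free private learning is therefore impossible for the trace norm and the planar earthmover distance. The proof uses Gaussian noise whose scales are random and can be estimated only approximately.

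## 1. INTRODUCTION

A classifier built from radial basis functions is described by a list of training points, so it cannot be published as it stands. Rubinstein et al. (2009) and Chaudhuri et al. (2011) removed this obstacle for translation-invariant kernels. They replace the kernel by the random Fourier features of Rahimi and Recht (2008), which do not depend on the data, and release a noisy linear classifier in those features. The method rests on Bochner's theorem, and so on positive definiteness. It works when inputs are compared in the Euclidean or $\ell_1$ norm, but it offers little for matrices compared in the trace norm or images compared in the earthmover distance. Is positive definiteness a need of this method, or a need of privacy?

The simplest test case is a single cluster. The positive examples lie in an unknown unit ball of a normed space $X$, and the negative examples lie at distance at least $K$ from its center. We call $K$ the *gap*. Without privacy the norm is irrelevant: for $K>3$, the ball of radius two around any positive example is a perfect classifier.

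We prove that with privacy the answer is governed by a classical invariant, the least distortion $\Delta(X)$ of a linear embedding of $X$ in $L_{1/2}$. The smallest gap $K^\star$ that a differentially private mechanism can handle with $n$ examples satisfies
$$\Omega\big(\Delta(X)/n^2\big)\ \le\ K^\star\ \le\ O\big(\Delta(X)\big),$$
with constants independent of the norm and the dimension (Theorem 18). The upper bound is attained under pure privacy by the SVM with random Fourier features. The lower bound holds for all mechanisms, under approximate privacy. Thus *if any private mechanism achieves a dimension-free gap and sample size, then so does the private SVM with a suitable kernel*. The same norms are the ones that admit private near neighbor counting (Theorem 19). Both results follow from a theorem that turns a private learner for the translates of an arbitrary classifier into a kernel (Theorem 15).

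The kernel is read off from the mechanism. We regard the square root of the response distribution as a function of the unknown center, and use its power spectrum as the distribution of the Fourier features. Accuracy forces the spectrum to detect large shifts. The difficulty is to show that privacy prevents it from detecting small ones. Adding Gaussian noise of a fixed covariance to the examples controls only Gaussian shifts, and these do not distinguish the trace norm from a Euclidean norm. We instead give each direction of noise its own random scale, which is nearly always tiny. The noise then remains in the unit ball. Since a learner can estimate the scales only approximately, it turns out to be insensitive to shifts in all of the directions, including those whose scale happens to be small.

Section 2 fixes definitions, and Section 3 analyzes the private SVM. Section 4 develops the two tools of the lower bound, stability and hidden scales. Section 5 extracts the kernel. Section 6 derives the characterization and shows that the factor $n^2$ is necessary. Open problems are listed at the end.

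1.1. **Related Work.** Four lines of work bear on our results.

1.1.1. *Private Learning with Translation-Invariant Kernels.* Rubinstein et al. (2009) ask for uniform closeness to the non-private SVM, and their bounds grow with the dimension. Dimension-free guarantees for Fourier features were obtained for classification by Bassily et al. (2022), and for pointwise density estimation by Wagner et al. (2023); see also Backurs et al. (2024) and Gorodissky and Wagner (2026). Andoni et al. (2023) count Euclidean near neighbors with dimension-free error. These works construct mechanisms for particular geometries or kernels. Section 3 is a routine analysis of the same kind, and our contribution is the converse.

1.1.2. *Sketching and Embeddings of Normed Spaces.* Aharoni et al. (1985) related positive-definite functions on a Banach space to linear embeddings in $L_p$ for $p<1$. The result closest to ours is due to Andoni, Krauthgamer and Razenshteyn (2018). They show that if $b$ bits of communication distinguish distance at most $1$ from distance more than $K$, then the norm embeds in $L_p$ with distortion $O(bK/(1-p))$. Pure private learners yield short communication protocols (Feldman and Xiao, 2015), so for $\delta=0$ a characterization like ours can be assembled from these two papers. That route is closed for $\delta>0$: Feldman and Xiao exhibit classes of unbounded communication complexity that are learnable from boundedly many examples under approximate privacy. Our argument does not pass through communication.

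1.1.3. *Lower Bounds under Approximate Privacy.* Fingerprinting (Bun et al., 2014) gives lower bounds for mechanisms that estimate many coordinates. An improper learner need not estimate any, as Fourier features illustrate. Reductions from thresholds (Alon et al., 2019) require a large online mistake bound, whereas a cluster with $K>3$ is learnable with one mistake. A recent preprint (arXiv:2612.36889) uses random graphs to construct a partial concept class that is learnable with one mistake but not privately. We decide the question for every family of norms.

1.1.4. *Connections between Stability, Replicability, and Privacy.* Private algorithms can be made replicable, in the sense of Impagliazzo et al. (2022), at a roughly quadratic cost in examples (Bun et al., 2023; see also Kalavasis et al., 2023). Lemma 10 is a version of this known implication. It combines amplification by subsampling (Kasiviswanathan et al., 2008) with the Efron–Stein inequality. Lemma 13 follows the tensorization of maximal correlation (Witsenhausen, 1975). The hidden scales were suggested by the representation of jump processes through diffusions with an extra scale variable (Caffarelli and Silvestre, 2007), although we use no result from that theory.

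## 2. BACKGROUND & DEFINITIONS

Throughout, $X=(\mathbb R^d,\|\cdot\|)$ is a normed space with closed unit ball $B$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the standard inner product and its norm. A *database* $D$ is a sequence of $n$ *examples* $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, and *neighboring* databases differ in one example. A *mechanism* $M$ is a Markov kernel from databases to a measurable space of responses. Each response $t$ describes a function $h_t$ on $\mathbb R^d$, with $(t,x)\mapsto h_t(x)$ jointly measurable. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1.** A mechanism $M$ is *$(\beta,\delta)$-differentially private* if
$$\Pr(M(D)\in E)\le e^\beta\Pr(M(D')\in E)+\delta$$
for all neighbors $D,D'$ and all measurable $E$. When $\delta=0$ we call it *$\beta$-differentially private*.

The problems we study consist of the translates of one partially specified classifier.

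**Definition 2.** A *template* is a pair $T=(A_+,A_-)$ of disjoint Borel subsets of $\mathbb R^d$. A distribution $P$ on examples is *realizable* if, for some $c\in\mathbb R^d$, its positive points lie in $c+A_+$ and its negative points lie in $c+A_-$. It is *balanced* if both labels have probability $1/2$. A mechanism *learns $T$ from $n$ examples* if its responses describe $\{-1,1\}$-valued functions and, for every balanced realizable $P$,
$$\Pr\big(h_{M(D)}(x)\ne y\big)\le 1/4,$$
where $D\sim P^n$ and $(x,y)\sim P$ are independent. For $K>1$, the *cluster template* is $T_K=(B,\{x:\|x\|\ge K\})$.

*Remark* 3. This requirement is weak, which strengthens lower bounds against it. Some restriction on $\delta$ is needed, however. Publishing two examples chosen at random is $(0,2/n)$-differentially private, and it suffices to learn $T_K$ in every norm when $K>3$. Our lower bounds hold for $\delta$ within a constant factor of this value.

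**Definition 4.** The *optimal gap* $K^\star(X,n,\beta,\delta)$ is the infimum of those $K>1$ for which some $(\beta,\delta)$-differentially private mechanism learns $T_K$ from $n$ examples.

We also consider an unlabeled task.

**Definition 5.** A mechanism *counts neighbors with gap $K$* if, on every database $x_1,\dots,x_n$, it returns a function $\hat f$ such that for each fixed $x$, with probability at least $4/5$,
$$\frac{\#\{i:\|x-x_i\|\le1\}}n-\frac13\ \le\ \hat f(x)\ \le\ \frac{\#\{i:\|x-x_i\|<K\}}n+\frac13 .$$

2.1. **Background on Kernels and Embeddings.** By a *kernel* we mean a continuous positive-definite function $k:\mathbb R^d\to\mathbb R$ with $k(0)=1$, which compares inputs through $k(x-x')$. By Bochner's theorem, the kernels are the functions $k(x)=\mathbb E\cos\langle\omega,x\rangle$, where $\omega$ is drawn from a symmetric *spectral distribution*. Positive definiteness is preserved by mixtures, products and pointwise limits. In particular $e^{-a(1-k)}$ is a kernel whenever $k$ is a kernel and $a\ge0$. We will use the identity
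$$\int_0^\infty(1-\cos ta)\,t^{-3/2}\,dt=\sqrt{2\pi|a|},\qquad a\in\mathbb R. \tag{2.1}$$

**Definition 6.** The *distortion* $\Delta(X)$ is the least $\Delta$ for which some measure $\tau$ on $\mathbb R^d$ satisfies
$$\|x\|\ \le\ |x|_\tau:=\Big(\int|\langle\omega,x\rangle|^{1/2}\,d\tau(\omega)\Big)^2\ \le\ \Delta\|x\|\qquad\text{for all }x .$$

This is the least distortion of a linear embedding of $X$ in $L_{1/2}$. The minimum is attained, by compactness, since $\tau$ can be moved to the Euclidean unit sphere. Table 1 gives examples, which are verified in Appendix A.

| *Norm* | $\Delta(X)$ |
|---|---|
| $\ell_p^m$, $1\le p\le2$ | $1$ |
| $\ell_p^m$, $2\le p\le\infty$ | $\Theta(m^{1/2-1/p})$ |
| Schatten $p$-norm on $m\times m$ matrices | $\Theta(m^{\lvert 1/2-1/p\rvert})$ |
| Earthmover norm on the $m\times m$ grid | unbounded in $m$ |

TABLE 1. Distortions of some common norms. The trace norm is the Schatten 1-norm.

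## 3. MECHANISM FOR EMBEDDABLE NORMS

Let $\Delta=\Delta(X)$, let $\tau$ be as in Definition 6, and put
$$k_X(x)=\exp\Big(-\tfrac16\sqrt{|x|_\tau/\Delta}\Big). \tag{3.1}$$
By (2.1) and the closure properties above, $k_X$ is a kernel. It is a radial basis function of a quasi-norm equivalent to $\|\cdot\|$. It is positive, it is at least $5/6$ on $B$ and at least $1/2$ on $2B$, and for $0<a<1$,
$$k_X(v)\le a\quad\text{whenever}\quad\|v\|\ge36\,\Delta\log^2(1/a). \tag{3.2}$$
Algorithm 1 is the mechanism of Rubinstein et al. (2009, Algorithm 3), with this kernel, the hinge loss, and regularization parameter one.

**Algorithm 1** PrivateSVM with kernel $k_X$

**Inputs:** database $D=\{(x_i,y_i)\}_{i=1}^n$; privacy level $\beta\in[1/n,1]$.

(1) Let $\hat d=\lceil\beta n\rceil$, and draw $\omega_1,\dots,\omega_{\hat d}$ independently from the spectral distribution of $k_X$;
(2) Let $\hat\phi(x)=\hat d^{-1/2}\big(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle\big)_{j\le\hat d}$;
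(3) Let $\tilde{\mathbf w}$ minimize $\frac12\|\mathbf w\|_2^2+\frac1n\sum_i\big(1-y_i\langle\mathbf w,\hat\phi(x_i)\rangle\big)_+$;
(4) Form $\hat{\mathbf w}$ by adding independent Laplace noise of scale $\lambda=2^{2.5}\sqrt{\hat d}/(\beta n)$ to each coordinate of $\tilde{\mathbf w}$; and
(5) Return $\hat{\mathbf w}$ and the $\omega_j$, which describe $\hat f=\langle\hat{\mathbf w},\hat\phi(\cdot)\rangle$.

**Lemma 7.** *Algorithm 1 is $\beta$-differentially private. For all $D$ and $x$, the value $\hat f(x)$ has mean $f_D(x)=\frac1n\sum_iy_ik_X(x-x_i)$ and variance at most $129/(\beta n)$.*

*Proof.* Let $\bar{\mathbf w}=\frac1n\sum_iy_i\hat\phi(x_i)$. Since $\|\hat\phi(x)\|_2=1$, the objective in step (3) is at least $\frac12\|\mathbf w\|_2^2+1-\langle\mathbf w,\bar{\mathbf w}\rangle$, with equality on the unit ball. This lower bound is minimized at $\bar{\mathbf w}$, which lies in the unit ball. Hence $\tilde{\mathbf w}=\bar{\mathbf w}$.

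The $L_1$-sensitivity of $\bar{\mathbf w}$ is at most $2\sqrt{2\hat d}/n\le\beta\lambda$, which gives privacy (Dwork et al., 2006). The value $\langle\bar{\mathbf w},\hat\phi(x)\rangle$ is an average of $\hat d$ independent variables in $[-1,1]$ with mean $f_D(x)$. The total variance is therefore at most $1/\hat d+2\lambda^2\le129/(\beta n)$. □

**Theorem 8** (Utility of PrivateSVM)**.** *Let $\alpha\in(0,1)$, $\beta\in(0,1]$ and $m\ge1$. Suppose that the positive and negative points of $P$ lie in Borel sets at distance at least $36\,\Delta(X)\log^2(32m/\alpha)$ from each other, and that the first set is covered by $m$ unit balls. If $n\ge3\cdot10^4m^2/(\alpha^3\beta)$, then thresholding $\hat f$ at $\alpha/(8m)$ gives a classifier with expected error at most $\alpha$.*

*Moreover, if all labels are set to $+1$ and $n\ge3\cdot10^4/\beta$, then Algorithm 1 counts neighbors with gap $36\,\Delta(X)\log^26$.*

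*Proof.* Put $a=\alpha/(32m)$ and $f(x)=\mathbb E_{(x',y')\sim P}[y'k_X(x-x')]$. Partition the positive set into $m$ pieces of diameter at most two. The pieces of probability less than $16a$ have total probability at most $\alpha/2$. By (3.2), $f\ge8a-a=7a$ on the other pieces, and $f\le a$ on the negative set. The threshold is $4a$. By Lemma 7,
$$\mathbb E(\hat f(x)-f(x))^2\le\frac{129}{\beta n}+\frac1n\le\frac{130}{\beta n}.$$
Chebyshev's inequality bounds the error by $\alpha/2+130/(9a^2\beta n)\le\alpha$.

When all labels are $+1$, the function $f_D$ satisfies the inequalities of Definition 5 with $1/6$ in place of $1/3$. Chebyshev's inequality gives $|\hat f(x)-f_D(x)|\le1/6$ with probability at least $4/5$. □

The norm enters Theorem 8 only through $\Delta(X)$. The rest of the paper shows that every private mechanism must pay for this quantity.

## 4. STABILITY AND HIDDEN SCALES

We use privacy only through the following consequence. Set $\eta=10^{-3}$.

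**Definition 9.** Given a mechanism $M$ on $N$ examples and a finite measurable partition of its responses, let $p_D$ be the vector of probabilities that $M(D)$ falls in each cell. We call $M$ *stable* if, for every such partition and every distribution $P$,
$$\mathbb E\big\|\sqrt{p_D}-\mathbb E\sqrt{p_D}\big\|_2^2\le\eta,\qquad D\sim P^N,$$
where square roots are taken coordinatewise.

**Lemma 10.** *Let $M$ be $(\beta,\delta)$-differentially private on $n$ examples, with $\delta\le1/(2000n)$. Let $N=(nt)^2$, where $t=\lceil32e^\beta\rceil$. There is a stable mechanism on $N$ examples whose response under $P^N$ has the law of the response of $M$ under $P^n$, for every $P$.*

*Proof.* Split the $N$ examples into $n$ blocks of size $r=nt^2$, choose one example uniformly from each block, and run $M$ on the chosen examples. Only stability needs proof.

Fix a partition and neighbors $D,D'$ of size $N$. Conditioning on whether the differing example is chosen gives
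$$p_D=(1-1/r)\,a+b/r,\qquad p_{D'}=(1-1/r)\,a+b'/r$$
for probability vectors $a,b,b'$. Put $g=(b-e^\beta a)_++(b'-e^\beta a)_+$. Privacy of $M$, averaged over the choices in all blocks, shows that the coordinates of $g$ sum to at most $2\delta$. Coordinatewise,
$$|p_D-p_{D'}|\le(e^\beta a+g)/r\qquad\text{and}\qquad p_D+p_{D'}\ge a+g/r.$$
By the Cauchy–Schwarz inequality, with the convention $0/0=0$,
$$\big(\sqrt{p_D}-\sqrt{p_{D'}}\big)^2\le\frac{(p_D-p_{D'})^2}{p_D+p_{D'}}\le\frac{(e^\beta a/r+g/r)^2}{a+g/r}\le\frac{e^{2\beta}a}{r^2}+\frac gr .$$
Apply the Efron–Stein inequality to each coordinate and sum. The total variance of $\sqrt{p_D}$ is at most
$$\frac N2\Big(\frac{e^{2\beta}}{r^2}+\frac{2\delta}r\Big)=\frac{e^{2\beta}}{2t^2}+n\delta\le\frac1{2048}+\frac1{2000}<\eta .\qquad\square$$

Next we construct the noise. Let $N=q^2$ for an integer $q\ge2$, and let $H\ge1$ be an integer. The *scale* $S$ takes the value $s_l=e^{-l/q}$ with probability $\pi_l\propto e^{l/(2q)}$, for $l=0,\dots,qH-1$. Put $w=\Pr(S>1/e)$. For $0\le b<H$, the event $bq\le l<(b+1)q$ has probability $we^{b/2}$, and $S\le e^{-b}$ on this event. Hence
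$$\mathbb ES\le w\sum_{b\ge0}e^{-b/2}\le3w,\qquad\text{and}\qquad w\to0\ \text{ as }H\to\infty. \tag{4.1}$$

Let $Y_i=SG_i$ for $i\le N$, where the $G_i$ are independent standard Gaussians, independent of $S$. Write $\bar Y$ for the mean of the $Y_i$, and $W=(Y_i-\bar Y)_{i\le N}$ for the residuals. The residuals are what remains visible when the sample is translated by an unknown amount. They leave part of the variance of every function of $S$ unexplained, uniformly in $H$.

**Lemma 11.** *Every complex function $f$ satisfies*
$$\mathbb E\big|f(S)-\mathbb E[f(S)\mid W]\big|^2\ge\frac{\operatorname{Var}f(S)}{400N}.$$

*Proof.* Given $S=s_l$, the vector $W$ is an isotropic Gaussian of variance $s_l^2$ in a fixed subspace of dimension $N-1$. Let $\gamma_l$ be its density there. Then
$$\int\sqrt{\gamma_l\gamma_{l+1}}=\cosh(1/q)^{-(N-1)/2}\ge e^{-1/4},$$
and so $\int\min(\gamma_l,\gamma_{l+1})\ge\frac12e^{-1/2}\ge\frac14$.

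Write $f_l=f(s_l)$ and $l^*=qH-1$, and let $F$ be any function of $W$. We have $\pi_l\le\pi_{l+1}$ and $|f_l-F|^2+|f_{l+1}-F|^2\ge\frac12|f_l-f_{l+1}|^2$. Therefore
$$\mathbb E|f(S)-F(W)|^2\ge\frac12\sum_{l<l^*}\pi_l\int\Big(|f_l-F|^2\gamma_l+|f_{l+1}-F|^2\gamma_{l+1}\Big)\ge\frac1{16}\sum_{l<l^*}b_l^2,$$
where $b_l=\sqrt{\pi_l}\,|f_l-f_{l+1}|$.

Now put $a_l=\sqrt{\pi_l}\,|f_l-f_{l^*}|$. Then $a_{l^*}=0$ and $a_l\le b_l+e^{-1/(4q)}a_{l+1}$ for $l<l^*$. Thus $\|a\|_2\le\|b\|_2/(1-e^{-1/(4q)})\le5q\|b\|_2$. It follows that $\operatorname{Var}f(S)\le\|a\|_2^2\le25N\|b\|_2^2$, which proves the claim. □

**Lemma 12.** *For $\theta\in\mathbb R$, the operator $\mathcal T_\theta f=\mathbb E[e^{-\mathrm i\theta\bar Y}f(S)\mid W]$ from $L_2(S)$ to $L_2(W)$ satisfies*
$$\|\mathcal T_\theta\|^2\le\Big(1+\frac{w\min(1,\theta^2)}{1200N}\Big)^{-1}.$$

*Proof.* Given $S$, the mean $\bar Y$ is a centered Gaussian of variance $S^2/N$, independent of $W$. Hence $\mathcal T_\theta f=\mathbb E[g\mid W]$, where $g=e^{-\theta^2S^2/(2N)}f(S)$. Let $I$ be the indicator of $S>1/e$. The inequality $e^x\ge1+x$ and Lemma 11 give, respectively,
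$$\mathbb E|f|^2\ge\mathbb E|g|^2+\frac{\theta^2}{e^2N}\,\mathbb E[I|g|^2],\qquad\mathbb E|g|^2\ge\mathbb E|\mathcal T_\theta f|^2+\frac{\operatorname{Var}g}{400N}.$$
Also $w|\mathbb Eg|^2=\mathbb E[I\,|\mathbb Eg|^2]\le2\,\mathbb E[I|g|^2]+2\operatorname{Var}g$, so that
$$w\,\mathbb E|g|^2\le3\big(\mathbb E[I|g|^2]+\operatorname{Var}g\big).$$
Combining these three inequalities,
$$\mathbb E|f|^2-\mathbb E|\mathcal T_\theta f|^2\ge\frac{w\min(1,\theta^2)}{1200N}\,\mathbb E|g|^2\ge\frac{w\min(1,\theta^2)}{1200N}\,\mathbb E|\mathcal T_\theta f|^2.\qquad\square$$

Now take vectors $u_1,\dots,u_J\in\mathbb R^d$, and for each $j$ an independent copy $(S_j,Y_{j1},\dots,Y_{jN})$ of this construction, with residuals $W_j$. Write $\mathbf S=(S_j)_j$ and $\mathbf W=(W_j)_j$, and define
$$Z_i=\sum_{j=1}^JY_{ji}u_j,\qquad\bar Z=\frac1N\sum_{i=1}^NZ_i,\qquad Q(\omega)=w\sum_{j=1}^J\min\big(1,\langle\omega,u_j\rangle^2\big). \tag{4.2}$$
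Each difference $Z_i-\bar Z$ is a function of $\mathbf W$.

**Lemma 13.** *If $Q(\omega)\ge1200N$, then all square-integrable functions $f$ and $F$ with values in a finite-dimensional complex Euclidean space satisfy*
$$\mathbb E\big\|f(\mathbf S)-e^{\mathrm i\langle\omega,\bar Z\rangle}F(\mathbf W)\big\|_2^2\ge\tfrac12\,\mathbb E\|f(\mathbf S)\|_2^2 .$$

*Proof.* It suffices to treat one coordinate. Let $\mathcal Tf=\mathbb E[e^{-\mathrm i\langle\omega,\bar Z\rangle}f(\mathbf S)\mid\mathbf W]$. Conditional expectation is an orthogonal projection, so the left side is at least $\mathbb E|f|^2-\mathbb E|\mathcal Tf|^2$. By independence, $\mathcal T$ is the tensor product of the operators $\mathcal T_{\langle\omega,u_j\rangle}$, and its norm is the product of their norms. Lemma 12 gives $\|\mathcal T\|^2\le(1+Q(\omega)/(1200N))^{-1}\le1/2$. □

Each direction contributes $O(w\|u_j\|)$ to the expected norm of the noise, and it has weight $w$ in $Q$. Since $w$ can be made arbitrarily small, any number of directions can be tested at once.

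## 5. EXTRACTING A KERNEL FROM A PRIVATE LEARNER

For a template $T$, let
$$V(T)=\{x_--x_+\ :\ x_++B\subseteq A_+,\ \ x_-+B\subseteq A_-\}$$
be the set of differences between oppositely labeled points of margin one. We seek a kernel that is close to one on short vectors and bounded away from one on $V(T)$. We first achieve both goals on average.

**Lemma 14.** *Suppose that a stable mechanism learns $T$ from $N=q^2\ge4$ examples. Let $\mu$ be a finitely supported distribution on nonzero vectors of norm at most $1/(1000N)$, and let $\nu$ be a finitely supported distribution on $V(T)$. Then some kernel $\kappa$ satisfies*
$$\mathbb E_{u\sim\mu}\frac{1-\kappa(u)}{\|u\|}\le3\cdot10^6N\qquad\text{and}\qquad\mathbb E_{v\sim\nu}\big[1-\kappa(v)\big]\ge\frac1{16}.$$

*Proof.* *Step 1: the distributions.* For $u$ in the support of $\mu$, put $\Lambda_u=\mu(u)/(600\|u\|)$. Choose $H$ so large that $w\le\min_u\Lambda_u$. Let $u_1,\dots,u_J$ list each $u$ exactly $\lfloor\Lambda_u/w\rfloor$ times, and adopt the notation (4.2). We have $\Lambda_u/2\le w\lfloor\Lambda_u/w\rfloor\le\Lambda_u$ and $1-\cos a\le2\min(1,a^2)$. Hence
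$$w\sum_j\|u_j\|\le\frac1{600},\qquad\mathbb E_{u\sim\mu}\frac{1-\cos\langle\omega,u\rangle}{\|u\|}\le2400\,Q(\omega). \tag{5.1}$$

For each $v$ in the support of $\nu$, fix $x_v$ with $x_v+B\subseteq A_+$ and $x_v+v+B\subseteq A_-$. For $c\in\mathbb R^d$ and a value $\mathbf s$ of $\mathbf S$, define $P_{c,\mathbf s}$ as follows. Independently draw a uniform label $y$, a vector $v\sim\nu$, and Gaussian noise $Z=\sum_j\mathbf s_jG_ju_j$. Output $(x,y)$, where
$$x=\begin{cases}c+Z+x_v,&y=+1,\\ c+Z+x_v+v,&y=-1.\end{cases}$$
We call $c+Z$ the *base point* of the example. The base points of $N$ examples from $P_{c,\mathbf S}$ may be taken to be $c+Z_1,\dots,c+Z_N$.

Let $\mathcal B$ be the ball about the origin of radius $R=1000\,d\max(1,\max_v\|v\|)$. If $c$ is uniform on $\mathcal B$, then $\Pr(c+z\notin\mathcal B)\le d\|z\|/R$ for every $z$. By (4.1) and (5.1), $\mathbb E\|\bar Z\|\le1$. So, with $c$ independent of everything else,
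$$\Pr(c+v\notin\mathcal B)\le\eta,\qquad\Pr(c+\bar Z\notin\mathcal B)\le\eta. \tag{5.2}$$

*Step 2: the mechanism is accurate.* Let $\sigma(\mathbf s)=\sum_j\mathbf s_j\|u_j\|$. By (4.1) and (5.1), $\mathbb E\sigma(\mathbf S)\le1/200$, so $\sigma(\mathbf S)\le1/2$ with probability at least $0.99$. Fix such a value $\mathbf s$. The norm $\|Z\|$ is at most $\sum_j\mathbf s_j|G_j|\,\|u_j\|$. This sum has mean at most $1/2$ and variance at most $\sigma(\mathbf s)\max_j\|u_j\|\le1/(2000N)$. By Chebyshev's inequality, $\Pr(\|Z\|>1)\le1/(500N)$.

Conditioned on $\|Z\|\le1$, the distribution $P_{c,\mathbf s}$ is balanced and realizable. This conditioning changes the joint law of $N$ training examples and one test example by less than $0.01$ in total variation. Thus, when $c$ and $\mathbf S$ are random and all examples come from $P_{c,\mathbf S}$, the mechanism errs with probability at most $0.27$.

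In this experiment, consider the joint law of the response $t$ and the test point $x$. Under it, the set $\{(t,x):h_t(x)=1\}$ differs from some finite union of measurable rectangles with probability at most $0.01$. The rectangles define a finite partition of the responses and one classifier for each cell. We use these classifiers from now on, so the error is at most $0.3$, and we let $p_D$ refer to this partition. Define
$$\Psi(c,\mathbf s)=\mathbb E\sqrt{p_D},\qquad D\sim P_{c,\mathbf s}^N .$$
Also let $\Phi(z_1,\dots,z_N)$ be the expectation of $\sqrt{p_D}$ over the labels and the vectors $v$, when the base points are $z_1,\dots,z_N$. The function $\Phi$ does not depend on $c$ or $\mathbf s$. Both functions take values among the nonnegative vectors of Euclidean norm at most one.

*Step 3: $\Psi$ detects shifts drawn from $\nu$.* Let $a_{\mathbf s}(c,z)$ be the probability that a classifier trained on $P_{c,\mathbf s}$ labels $z+Z$ positive, where $Z$ is fresh noise with scales $\mathbf s$. The error bound says that
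$$\mathbb E\,a_{\mathbf S}(c,c+x_v)-\mathbb E\,a_{\mathbf S}(c,c+v+x_v)\ge0.4 .$$
By (5.2), replacing $c$ with $c+v$ in the first term changes it by at most $\eta$. The two terms then apply the same test to classifiers trained on $P_{c+v,\mathbf S}$ and on $P_{c,\mathbf S}$.

Let $D'$ and $D$ be conditionally independent samples from these two distributions. The expected total variation distance between $p_{D'}$ and $p_D$ is then at least $0.399$. Total variation distance is at most $\|\sqrt{p_{D'}}-\sqrt{p_D}\|_2$, so Jensen's inequality and stability give
$$0.399^2\le\mathbb E\big\|\sqrt{p_{D'}}-\sqrt{p_D}\big\|_2^2\le\mathbb E\big\|\Psi(c+v,\mathbf S)-\Psi(c,\mathbf S)\big\|_2^2+2\eta .$$

Let $\chi=\operatorname{vol}(\mathcal B)^{-1/2}\mathbf 1_{\mathcal B}$ and $f(c,\mathbf s)=\chi(c)\Psi(c,\mathbf s)$. Two values of $\Psi$ are at squared distance at most two, so discarding the event $c+v\notin\mathcal B$ costs at most $2\eta$. Hence
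$$\int_{\mathbb R^d}\mathbb E\big\|f(c+v,\mathbf S)-f(c,\mathbf S)\big\|_2^2\,dc\ \ge\ 0.399^2-4\eta\ \ge\ 0.155 . \tag{5.3}$$

*Step 4: $\Psi$ is nearly a function of the base points.* Stability and Jensen's inequality give, for every $c$,
$$\mathbb E\big\|\Psi(c,\mathbf S)-\Phi(c+Z_1,\dots,c+Z_N)\big\|_2^2\le\eta.$$
Define
$$F(z,\mathbf W)=\chi(z)\,\Phi(z+Z_1-\bar Z,\dots,z+Z_N-\bar Z).$$
By (5.2), the set of $c$ for which exactly one of $c$ and $c+\bar Z$ lies in $\mathcal B$ has expected volume at most $2\eta\operatorname{vol}(\mathcal B)$. Therefore
$$\int_{\mathbb R^d}\mathbb E\big\|f(c,\mathbf S)-F(c+\bar Z,\mathbf W)\big\|_2^2\,dc\le3\eta . \tag{5.4}$$

*Step 5: the spectrum.* Let $\widetilde f$ and $\widetilde F$ be the unitary Fourier transforms of $f$ and $F$ in their first argument, and put
$$d\rho(\omega)=\mathbb E\|\widetilde f(\omega,\mathbf S)\|_2^2\,d\omega.$$
By Plancherel's theorem, $\rho$ has mass at most one, and (5.3) and (5.4) become
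$$\int\mathbb E_{v\sim\nu}\big[1-\cos\langle\omega,v\rangle\big]\,d\rho(\omega)\ge0.0775,$$
$$\int\mathbb E\big\|\widetilde f(\omega,\mathbf S)-e^{\mathrm i\langle\omega,\bar Z\rangle}\widetilde F(\omega,\mathbf W)\big\|_2^2\,d\omega\le3\eta .$$
The second inequality and Lemma 13 show that $\rho\{Q\ge1200N\}\le6\eta$. Move this part of $\rho$ to the origin, and add mass there to make the total one. The resulting distribution defines the kernel
$$\kappa(x)=1-\int_{Q<1200N}\big(1-\cos\langle\omega,x\rangle\big)\,d\rho(\omega).$$
The first claim follows from (5.1), since $2400\cdot1200\le3\cdot10^6$. For the second, $\mathbb E_\nu[1-\kappa(v)]\ge0.0775-12\eta\ge1/16$. □

A separation argument removes the averages.

**Theorem 15** (Privacy forces a kernel)**.** *There is an absolute constant $C_0$ with the following property. Let $X$ be a finite-dimensional normed space and let $T$ be a template. Suppose that a $(\beta,\delta)$-differentially private mechanism learns $T$ from $n$ examples, where $\delta\le1/(2000n)$. Then some kernel $k$ satisfies*
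$$k(u)\ge1-C_0e^{2\beta}n^2\|u\|\quad\text{for all }u\in\mathbb R^d,\qquad k(v)\le\tfrac12\quad\text{for all }v\in V(T).$$

*Proof.* If $V(T)$ is empty, take $k\equiv1$. Otherwise, Lemma 10 provides a stable learner on a square number $N\le(33e^\beta n)^2$ of examples. Put $L=3\cdot10^6N$.

Let $\mathcal K$ be the set of all real positive-definite functions on $\mathbb R^d$ with $\kappa(0)=1$, continuous or not. It is convex, and it is compact under pointwise convergence. We claim that some $\kappa\in\mathcal K$ satisfies all of the constraints
$$\frac{1-\kappa(u)}{\|u\|}-L\le0\quad\Big(0<\|u\|\le\frac1{1000N}\Big),\qquad\kappa(v)-\frac{15}{16}\le0\quad\big(v\in V(T)\big).$$

If not, compactness gives a finite infeasible subsystem. The vectors of its left sides, as $\kappa$ ranges over $\mathcal K$, form a compact convex set disjoint from the nonpositive orthant. So some nonnegative combination of the left sides is strictly positive throughout $\mathcal K$. Normalize the weights of the two kinds of constraint to distributions $\mu$ and $\nu$, choosing arbitrarily if one kind has total weight zero. The kernel given by Lemma 14 makes the combination nonpositive, a contradiction.

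The inequality $1-\kappa(u)\le L\|u\|$ also holds for $\|u\|>1/(1000N)$, where its right side exceeds two. In particular $\kappa$ is continuous at the origin, and being positive definite it is continuous everywhere. The kernel $k=e^{-16(1-\kappa)}$ satisfies $1-k(u)\le16L\|u\|$ for all $u$, and $k\le1/e$ on $V(T)$. □

Nothing was assumed about the form of the learner's classifiers. Even so, its existence implies a distribution of Fourier features that keeps close points together and separates every oppositely labeled pair of margin one.

*Remark* 16. A replicable learner whose two runs disagree with probability at most $\eta$ is stable, because $\frac12\|\sqrt p-\sqrt{p'}\|_2^2$ is at most the total variation distance. Theorem 15 therefore holds for such learners on $N$ examples, with $O(N)$ in place of $C_0e^{2\beta}n^2$. Here $N$ is rounded up to a square by ignoring the extra examples.

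## 6. LOWER BOUNDING THE OPTIMAL GAP

For the cluster template, a standard integration over dilations turns the kernel into a linear embedding.

**Lemma 17.** *Suppose that a kernel $k$ satisfies $1-k(u)\le L\|u\|$ for all $u$, and $k(v)\le1/2$ whenever $\|v\|\ge R$. Then $\Delta(X)\le32LR$.*

*Proof.* Let $\omega$ have the spectral distribution of $k$. By (2.1),
$$I(x):=\int_0^\infty\big(1-k(tx)\big)\,t^{-3/2}\,dt=\sqrt{2\pi}\ \mathbb E|\langle\omega,x\rangle|^{1/2}.$$
For $\|x\|=1$,
$$R^{-1/2}=\frac12\int_R^\infty t^{-3/2}\,dt\ \le\ I(x)\ \le\ \int_0^\infty\min(2,Lt)\,t^{-3/2}\,dt=4\sqrt{2L}.$$
By homogeneity, $\|x\|\le R\,I(x)^2\le32LR\|x\|$ for all $x$. The middle term equals $|x|_\tau$ for a multiple $\tau$ of the spectral distribution. □

**Theorem 18** (Optimal gap in every norm)**.** *There is an absolute constant $C_1$ such that, for every finite-dimensional normed space $X$, every $\beta\in(0,1]$, every $n\ge1$ and every $0\le\delta\le1/(2000n)$,*
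$$K^\star(X,n,\beta,\delta)\ge\frac{\Delta(X)}{C_1n^2}.$$
*If $n\ge C_1/\beta$, then PrivateSVM achieves $K^\star(X,n,\beta,0)\le C_1\Delta(X)$.*

*Proof.* Suppose that $T_K$ is privately learnable. The set $V(T_K)$ contains every vector of norm at least $2K$. Theorem 15 and Lemma 17 give $\Delta(X)\le64e^2C_0n^2K$.

For the upper bound, apply Theorem 8 with $m=1$ and $\alpha=1/4$. The two classes of $T_K$ are at distance at least $K-1$, and $\Delta(X)\ge1$. □

For example, learning a cluster of $m\times m$ matrices in the trace norm with gap $K$ requires $\Omega(m^{1/4}/\sqrt K)$ examples. By restriction to finite-dimensional subspaces, no finite sample suffices at any gap for trace-class operators, or in $L_p$ with $p>2$.

The lower bound does not depend on the domain being unbounded. Using only vectors with $2K\le\|v\|\le8K$ halves the lower estimate of $I(x)$ in Lemma 17. The proof of Lemma 14 then needs accuracy only on distributions supported in a ball of radius $O(dK)$.

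We can now state the characterization. In each of (ii)–(v), the numbers $K$ and $n$ must be common to all spaces in the family, while the mechanism may depend on the space.

**Theorem 19** (Characterization of dimension-free private learning)**.** *Let $\mathcal X$ be a family of finite-dimensional normed spaces, and let $\beta\in(0,1]$. The following are equivalent.*

(i) *$\sup_{X\in\mathcal X}\Delta(X)<\infty$.*

(ii) *For some $K$ and $n$, thresholded PrivateSVM learns $T_K$ with $\beta$-differential privacy.*

(iii) *For some $K$ and $n$, some $(\beta,1/(2000n))$-differentially private mechanism learns $T_K$.*

(iv) *For some $K$ and $n$, some $\beta$-differentially private mechanism counts neighbors with gap $K$.*

(v) *For some $K$ and $n$, some $(\beta,1/(32000n))$-differentially private mechanism counts neighbors with gap $K$.*

*Proof.* Theorem 8 shows that (i) implies (ii) and (iv). These imply (iii) and (v) respectively. By Theorem 18, (iii) implies (i). It remains to show that (v) implies (iii).

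Given $16n$ labeled examples, take the first $n$ positive points, padding with the origin if there are too few. Halve these points, shuffle them, and run the counting mechanism. Classify $x$ as positive if $\hat f(x/2)\ge1/2$. Replacing one labeled example replaces at most one element of the selected multiset, so privacy is preserved.

Suppose that $P$ is balanced and realizable for $T_{2K+1}$. By Hoeffding's inequality, padding occurs with probability at most $e^{-6n}$. Without padding, all the halved points are within distance one of $x/2$ if $x$ is positive, and at distance at least $K$ from $x/2$ if $x$ is negative. The error is at most $1/5+e^{-6}<1/4$. □

The theorem also covers density estimation with radial basis functions. Let $\psi:[0,\infty)\to[0,1]$ be continuous, with $\psi(0)=1$ and $\psi(t)\to0$ as $t\to\infty$. Choose $r<R$ such that $\psi\ge5/6$ on $[0,r]$ and $\psi\le1/6$ on $[R,\infty)$. Suppose that a mechanism releases $\frac1n\sum_i\psi(\|x-x_i\|)$ to within $1/6$, with probability $4/5$ at each fixed $x$. After rescaling, it counts neighbors with gap $R/r$. So dimension-free private release for even one profile $\psi$ forces (i). Conversely, under (i), Lemma 7 gives such a release for the radial basis function (3.1) of an equivalent quasi-norm.

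Finally, the factor $n^2$ cannot be improved beyond logarithms.

**Theorem 20** (Sharpness)**.** *Let $X_m$ be the space of $m\times m$ matrices with the norm $\|x\|=\max_i\sum_j|x_{ij}|$, where $m\ge2$. Then $\Delta(X_m)\ge m/16$, and some $(1,m^{-2})$-differentially private mechanism learns $T_{51}$ in $X_m$ from $O(\sqrt m\log m)$ examples.*

*Proof.* Call a random vector in $\mathbb R^m$ a *step* if it is zero with probability $1/2$, and otherwise is a uniformly random signed basis vector. Let $u$ have an independent step in each row. Let $v$ have a sum of $m$ independent steps in one uniformly random row, and zeros elsewhere.

For a matrix $\omega$, let $\varphi_i\in[0,1]$ be the characteristic function of a step at the $i$th row of $\omega$. By the inequality of arithmetic and geometric means,
$$\mathbb E\cos\langle\omega,v\rangle=\frac1m\sum_i\varphi_i^m\ \ge\ \prod_i\varphi_i=\mathbb E\cos\langle\omega,u\rangle .$$
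By (2.1), $\mathbb E|\langle\omega,v\rangle|^{1/2}\le\mathbb E|\langle\omega,u\rangle|^{1/2}$. Integrating against $\tau$ and using $\|u\|\le1$ gives $\mathbb E\|v\|^{1/2}\le\Delta(X_m)^{1/2}$.

With probability at least $1/4$, a given step of $v$ is nonzero and shares its coordinate with no other nonzero step. Hence $\mathbb E\|v\|\ge m/4$. Since $\|v\|\le m$, we get $\mathbb E\|v\|^{1/2}\ge\sqrt m/4$, and the first claim follows.

For the learner, let $\hat\phi$ be a random Fourier feature map with $O(\log m)$ frequencies for the kernel $e^{-\|z\|_1/20}$ on $\mathbb R^m$. Write $x^{(i)}$ for the $i$th row of $x$, and form
$$\mathbf w_i=\frac1n\sum_{l:\,y_l=1}\hat\phi\big(x_l^{(i)}\big),\qquad i=1,\dots,m.$$
Together these vectors have Euclidean sensitivity at most $2\sqrt m/n$. Adding Gaussian noise of standard deviation $\sigma=O(\sqrt{m\log m}/n)$ to each coordinate gives the stated privacy (Dwork and Roth, 2014, Theorem 3.22). Call the noisy vectors $\hat{\mathbf w}_i$. Classify $x$ as positive if $\langle\hat{\mathbf w}_i,\hat\phi(x^{(i)})\rangle\ge1/4$ for every $i$.

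Suppose that at least $0.4n$ examples are positive, and consider these scores with the exact kernel and no noise. A positive $x$ scores at least $0.4e^{-0.1}>0.36$ in every row. A negative $x$ has a row at distance at least $50$ from the corresponding row of every positive example, and it scores at most $e^{-2.5}<0.1$ there.

Take $n$ to be a sufficiently large multiple of $\sqrt m\log m$. Hoeffding's inequality, the Gaussian tail bound and a union bound over rows show that, with probability at least $3/4$, at least $0.4n$ examples are positive and the features and the noise each change every score of the test point by at most $0.05$. The classification is then correct. □

## 7. CONCLUSION & OPEN PROBLEMS

A private learner for the translates of a classifier yields a translation-invariant kernel. For clusters, this identifies the norms that allow dimension-free private learning, and shows that random Fourier features with Laplace noise already handle all of them. Allowing a small $\delta>0$, arbitrary classifiers and unbounded computation improves the gap by at most $O(n^2)$, and an improvement of nearly this order does occur.

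The characterization allows the gap to change. It does not determine the sample complexity in a given norm at a prescribed gap below $\Delta(X)$, and for the trace norm we do not know whether the exponent $1/4$ is correct. We also do not know whether an approximately private learner with gap $K$ yields a purely private learner with gap $O(K)$ and a larger, but still dimension-free, sample. Finally, the hidden scales rely on linear structure, and the corresponding question for metrics such as edit distance is open.

## APPENDIX A. DISTORTIONS OF THE EXAMPLE NORMS

The entries of Table 1 are known; see Andoni et al. (2018) and the references there. We include short arguments for the first three rows.

**Lemma 21.** *Let $u$ and $v$ be random vectors in $X$ with $\|u\|\le a$ and $\|v\|\ge b$. Suppose that for every $\omega$,*
$$\mathbb E\langle\omega,u\rangle^2=\mathbb E\langle\omega,v\rangle^2=\|\omega\|_2^2\qquad\text{and}\qquad\mathbb E\langle\omega,u\rangle^4\le9\|\omega\|_2^4.$$
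*Then $\Delta(X)\ge b/(27a)$.*

*Proof.* Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|^{1/2})^{4/7}(\mathbb EY^4)^{3/7}$. Taking $Y=\langle\omega,u\rangle$, and applying Jensen's inequality to $v$,
$$\mathbb E|\langle\omega,v\rangle|^{1/2}\le\|\omega\|_2^{1/2}\le9^{3/4}\,\mathbb E|\langle\omega,u\rangle|^{1/2}.$$
Integrating against $\tau$ yields $b^{1/2}\le9^{3/4}(a\Delta(X))^{1/2}$. □

For $\ell_p^m$ with $1\le p\le2$, take $\tau$ to be a multiple of the law of a vector of independent symmetric $p$-stable variables. This gives $\Delta=1$. Comparison with the Euclidean norm then gives the upper bounds in the second and third rows.

For $\ell_p^m$ with $p\ge2$, apply Lemma 21 with $u$ a uniform sign vector and $v$ equal to $\sqrt m$ times a uniform basis vector. Then $a=m^{1/p}$ and $b=\sqrt m$. Diagonal matrices transfer this bound to the Schatten $p$-norm with $p\ge2$.

For the Schatten $p$-norm with $p\le2$, let $u$ be the outer product of two independent uniform sign vectors, and let $v$ be $\sqrt m$ times a Haar-distributed orthogonal matrix. Two applications of Khintchine's inequality give the fourth-moment condition. Here $a=m$ and $b=m^{1/2+1/p}$.

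Finally, Andoni et al. (2018), building on Naor and Schechtman (2007), show that the planar earthmover norms have no sketches of constant size and constant approximation. Bounded distortion in $L_{1/2}$ would provide such sketches by the method of Indyk (2006), so their distortion is unbounded.
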